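\documentclass[letterpaper]{article}
\usepackage{amsmath,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\title{Rewarding Content from Heterogeneous Users:\\ Nash Equilibrium by a Single Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give short proofs of the two main existence theorems of Xia, Qin, Yu and Liu for games in which users with linear costs compete for a reward and cannot contribute a quality above their own type. For proportional allocation with full information and at least two users of positive type, the equilibrium shares minimize the largest of several explicit functions, one per user. One factorization then rules out every deviation. For top $K$ allocation with more than $K$ users, whose private types are independent draws from a continuous distribution, a symmetric equilibrium is given by a running minimum. Neither proof uses a derivative, a fixed-point theorem or an approximation of the game.
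\end{abstract}

\section{Introduction}
Review sites and question-answer sites depend on what their users write, and they offer rewards to encourage good work. The users differ in ability. Xia, Qin, Yu and Liu \cite{xia} model this by giving each user a type, which both sets her marginal cost and caps the quality she can deliver. They ask which reward mechanisms have a pure Nash equilibrium (PNE).

Their main theorem (Theorem 1 of \cite{xia}) gives a PNE for the proportional rule with continuous actions and full information. The obstacle is that utilities are discontinuous when nobody contributes. Their proof perturbs the game, applies Brouwer's theorem, extracts a convergent subsequence, shows that its limit is not zero, and excludes three kinds of deviation. Their principal result for partial information concerns the top $K$ rule. There the usual auction strategy may exceed the cap, and they repair it one interval at a time.

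We replace each construction by one minimization.
\begin{enumerate}
\item In the \emph{full-information setting}, with at least two users of positive type, we minimize over the shares of the reward. Shares always sum to one, so the discontinuity never arises. A minimizer yields an equilibrium because the gain from a deviation is a positive multiple of two factors with opposite signs (Theorem~\ref{thm:full}).
\item In the \emph{partial-information setting}, with more than $K$ users and independent types from a continuous distribution, we write down a symmetric equilibrium. A single inequality gives its monotonicity, the absence of ties and its optimality (Theorem~\ref{thm:partial}).
\end{enumerate}
The conditions on the number of users are implicit in \cite{xia}, and the Model section explains why they are needed. The proofs use no result from \cite{xia} or from contest theory.

\section{Related work}
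The proportional mechanism is a Tullock contest with budgets. Without budgets, existence and uniqueness of the PNE were proved by Szidarovszky and Okuguchi \cite{so} and by Cornes and Hartley \cite{ch}. Yamazaki \cite{y08} allows budgets, and gives a simpler proof for differentiable technologies in \cite{y13}. Existence and uniqueness in our full-information setting are therefore known, and our contribution there is the proof.

The simplest earlier method we know is that of share functions \cite{so,ch}; see \cite{dpm} for a short recent account with linear costs and no caps. One differentiates the utilities, uses concavity to reduce optimality to first-order conditions, and solves these for each user's share as a function of the total. One then examines small and large totals and applies the intermediate value theorem. Our existence proof has none of these steps. It consists of one exchange argument and one identity. For linear costs the share-function proof is itself short, so our saving over it is much smaller than our saving over \cite{xia}.

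The idea of optimizing over shares comes from Hajek and Gopalakrishnan, as presented by Johari and Tsitsiklis \cite{jt}. For the game without caps, they maximize a sum of modified utilities and match its optimality conditions with those of the game. We minimize a maximum instead, so no integrals or multipliers appear. The exchange argument we use is the standard one in minimax resource allocation \cite{ik}.

The top $K$ mechanism is an all-pay auction. Its strategy without caps, and the method of comparing a type with the types she could imitate, are classical \cite{krishna}. All-pay auctions in which the budget is a separate private parameter are studied in \cite{cg,kl}. The idea of following the cap while it binds and shifting the strategy down afterwards is due to \cite{xia}, where it is verified for the uniform distribution and outlined for general ones. We express it through Skorokhod's reflection formula \cite{sk}, which makes it unnecessary to locate the binding intervals or to prove that an iteration stops.

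\section{Model}
We use the model and the mechanism names of \cite{xia}. There are $N$ users, a reward $R>0$ and a cost parameter $c>0$. User $i$ has a type $q_i\in[0,1]$. She chooses a quality $x_i\in[0,q_i]$ and pays $cx_i/q_i$. A user of type $0$ can only choose $0$ and pays nothing. Utility is reward minus cost.

In mechanism $\mathcal M_4$ the types are public. With $x_{-i}=\sum_{j\ne i}x_j$, user $i$ receives $Rx_i/(x_i+x_{-i})$ if $x_i>0$, and nothing otherwise. Users of type $0$ affect nobody, so we delete them and assume that $N\ge2$ users remain. One user is not enough: if $q_i>0$ and $x_{-i}=0$, then the supremum of her utility is $R$ and is not attained, so she has no best response.

In mechanism $\mathcal M_6$ the types are private and are drawn independently from a known distribution function $F$ on $[0,1]$. We assume only that $F$ is continuous, that is, has no atoms; in \cite{xia} it is continuously differentiable. The $K$ highest qualities receive $R/K$ each, with ties broken in any way. We assume $1\le K<N$. If $K\ge N$ there is no competition: contributing zero is an equilibrium when zero contributions are rewarded, and otherwise no positive type has a best response.

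\section{Full-information Setting}
\subsection{$\mathcal M_4$: Proportional Allocation, Continuous Action Space}
We prove existence first, and then discuss uniqueness and computation.

\begin{theorem}\label{thm:full}
With $N\ge2$ users of positive type, $\mathcal M_4$ has a PNE.
\end{theorem}

\begin{proof}
Put $v_i=Rq_i/c$ and, reading $q_i/0$ as $+\infty$,
\[
w_i(p)=\min\{v_i(1-p),\;q_i/p\},\qquad 0\le p\le1 .
\]
Each $w_i$ is finite, continuous and strictly decreasing, with $w_i(1)=0$. By compactness, choose shares $p_1,\dots,p_N\ge0$ with sum $1$ that minimize
\[
s=\max_i w_i(p_i).
\]
Since $N\ge2$, some $p_i$ is below $1$, so $s>0$. We show that $x_i=sp_i$ defines a PNE.

If $p_i>0$, then $w_i(p_i)=s$. Otherwise, spreading a little of $p_i$ over all the other users would strictly lower each of their values and keep hers below $s$, contradicting minimality. Hence $x_i\le q_i$ and $p_i<1$ for every $i$, and
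\begin{equation}\label{eq:down}
x_i>0\ \Longrightarrow\ v_i(1-p_i)\ge s .
\end{equation}
If $x_i<q_i$, then $q_i/p_i>s\ge w_i(p_i)$. Thus
\begin{equation}\label{eq:up}
x_i<q_i\ \Longrightarrow\ v_i(1-p_i)\le s .
\end{equation}

Now let user $i$ deviate, changing the total quality from $s$ to $t$. The others still contribute $x_{-i}=s(1-p_i)>0$, so $t>0$ and her reward is $R(1-x_{-i}/t)$. Her gain is
\begin{equation}\label{eq:gain}
R\Big(\frac{x_{-i}}{s}-\frac{x_{-i}}{t}\Big)-\frac{R}{v_i}(t-s)
=\frac{R}{v_it}\,(t-s)\big(v_i(1-p_i)-t\big).
\end{equation}
If $t<s$, then $x_i>0$, and the last factor is positive by \eqref{eq:down}. If $t>s$, then $x_i<q_i$, and it is negative by \eqref{eq:up}. Either way the gain is negative.
\end{proof}

The rest of this section is not needed for existence. Reading the proof backwards recovers the known uniqueness \cite{y08}.

\begin{corollary}
With $N\ge2$ users of positive type, the PNE of $\mathcal M_4$ is unique, and its total quality is
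\[
\min_{\bm p\ge0,\ \sum_j p_j=1}\ \max_i\ q_i\min\Big\{\frac Rc(1-p_i),\ \frac1{p_i}\Big\}.
\]
In particular, this total is nondecreasing in $R$ and in every type.
\end{corollary}

\begin{proof}
Let $\bm p$ and $s$ be as above, and let $\bm x'$ be any PNE. Every user has a best response, so $x'_{-i}>0$ for all $i$. Let $s'>0$ be the total quality and put $p'_i=x'_i/s'$. Identity \eqref{eq:gain} holds at $\bm x'$, and deviations with $t$ close to $s'$ show that \eqref{eq:down} and \eqref{eq:up} hold there too. Together with $x'_i\le q_i$, they give $w_i(p'_i)\le s'$, with equality if $p'_i>0$.

If $\bm p'\ne\bm p$, then $p_i<p'_i$ for some $i$, and
\[
s\ge w_i(p_i)>w_i(p'_i)=s'=\max_jw_j(p'_j).
\]
This contradicts the choice of $\bm p$. So $\bm p'=\bm p$ and $s'=s$.
\end{proof}

To compute the PNE, recall that $w_i(p_i)\le s$, with equality if $p_i>0$. Solving for $p_i$ gives
\[
p_i=\sigma_i(s),\qquad \sigma_i(s)=\min\big\{q_i/s,\ \max\{0,\,1-s/v_i\}\big\}.
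\]
These are the share functions of \cite{so,ch} with a cap added. Their sum is continuous and strictly decreasing on $(0,\max_iv_i]$ and vanishes from there on. So $s$ can be found by bisection on the equation $\sum_i\sigma_i(s)=1$.

\section{Partial-information Setting}
\subsection{$\mathcal M_6$: Top $K$ Allocation, Continuous Action Space}
Fix a user, and let $Y$ be the $K$-th highest type among her $N-1$ rivals. Since $F$ has no atoms, neither does $Y$. Let $T$ be the distribution function of $Y$. The classical strategy, which ignores the cap, is
\[
\beta(x)=\frac{R}{cK}\int_0^x t\,\mathrm dT(t).
\]
It is continuous and nondecreasing. Define
\begin{equation}\label{eq:star}
\beta^*(x)=\min_{0\le t\le x}\{t+\beta(x)-\beta(t)\}.
\end{equation}
This function is continuous, being $\beta$ plus the running minimum of a continuous function. Every term in the minimum is nonnegative, and the term $t=x$ equals $x$. So $0\le\beta^*(x)\le x$, and $\beta^*$ is feasible.

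The following inequality applies whenever type $q$ is able to imitate type $z$.

\begin{lemma}\label{lem:key}
If $q,z\in[0,1]$ and $\beta^*(z)\le q$, then
\[
\beta^*(z)-\beta^*(q)\ge\beta(z)-\beta(q).
\]
\end{lemma}

\begin{proof}
Write $\beta^*(z)=t+\beta(z)-\beta(t)$ with $0\le t\le z$. Since $\beta$ is nondecreasing, $t\le\beta^*(z)\le q$. So $t$ is also allowed in the minimum defining $\beta^*(q)$, and $\beta^*(q)\le t+\beta(q)-\beta(t)$. Subtracting gives the claim.
\end{proof}

\begin{lemma}\label{lem:win}
If all her rivals follow $\beta^*$, a user who contributes $\beta^*(z)$ is rewarded with probability $T(z)$.
\end{lemma}

\begin{proof}
Suppose that $a<b$ and $\beta^*(b)\le\beta^*(a)$. Then $\beta^*(b)\le a$, and Lemma~\ref{lem:key} gives
\[
0\ge\beta^*(b)-\beta^*(a)\ge\frac{R}{cK}\int_a^b t\,\mathrm dT(t)\ge0 .
\]
Hence $\beta^*(a)=\beta^*(b)$ and $T(a)=T(b)$. So $\beta^*$ is nondecreasing, and each of its level sets is a closed interval that contains $Y$ with probability zero.

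The $K$-th highest rival quality is therefore $\beta^*(Y)$, and almost surely it differs from $\beta^*(z)$. When it does, the user is rewarded exactly if $\beta^*(Y)<\beta^*(z)$, that is, exactly if $Y<z$.
\end{proof}

\begin{theorem}\label{thm:partial}
If $F$ is continuous and $1\le K<N$, then the strategy $\beta^*$ in \eqref{eq:star} is a symmetric PNE of $\mathcal M_6$.
\end{theorem}

\begin{proof}
Type $0$ has only one action. Consider a user of type $q>0$ whose rivals follow $\beta^*$. By Lemma~\ref{lem:win}, quality $\beta^*(1)$ is rewarded with probability one, so any higher quality only adds cost. Since $\beta^*$ is continuous and $\beta^*(0)=0$, every remaining feasible action has the form $\beta^*(z)\le q$. By Lemmas~\ref{lem:win} and~\ref{lem:key}, the gain from choosing it in place of $\beta^*(q)$ is
\[
\frac RK\big(T(z)-T(q)\big)-\frac cq\big(\beta^*(z)-\beta^*(q)\big)
\le\frac RK\int_q^z\Big(1-\frac tq\Big)\mathrm dT(t)\le0 .
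\]
The last inequality holds for $z$ on either side of $q$, because the integrand is positive below $q$ and negative above it.
\end{proof}

\section{Conclusions and Future work}
Each of the two main existence theorems of \cite{xia} follows from one minimization and a direct comparison of utilities. For proportional allocation the minimum is taken over shares, which avoids the discontinuity at zero. For top $K$ allocation it is taken over lower types, which handles all the intervals where the cap binds at once.

Both proofs are written for linear costs, and the second also uses that all types have the same distribution. It would be interesting to find equally short arguments for nonlinear costs, or for users whose types have different distributions.

\end{document}
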